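# ON THE TYPICAL LOCAL RATE OF CONVERGENCE OF PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pattern search methods that only compare function values, accept simple decrease, and halve the step after a failure. Our results hold for almost every starting point from which the search converges to a minimizer with a positive definite, Hölder continuous Hessian. If the search rule starts afresh at each new smallest step length, then the entire sequence of iterates has an exact linear rate. This rate belongs to a finite list determined by the Hessian and the rule, and the logarithm of the error obeys a central limit theorem. In a sufficiently narrow nonresonant valley with condition number $\kappa$, every such search with a fixed finite pattern needs, on average, on the order of $\kappa$ iterations to halve the error, whatever its polling order and whether or not it doubles its step. In such a valley the step-length control parameter eventually bounds the gradient at the returned point from below as well as from above. For compass search without step increases, under sign and irrationality conditions that are automatic for nonresonant valleys in the plane, we find the constants in the narrow-valley limit. They show that the classical stationarity bound is asymptotically attained.

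**Key words.** pattern search, local convergence analysis, stopping criteria, desultory rate of convergence, piecewise expanding maps

## 1. Introduction.

Pattern search methods solve the problem

$$\min_{x\in\mathbb{R}^n} f(x)$$

by comparing values of $f$ on a lattice, which is refined when no neighbor of the current iterate is better. Their global convergence was established by Torczon [22]. Dolan, Lewis, and Torczon [7] then showed that, near a nondegenerate minimizer $x_*$, the gradient and the error at an unsuccessful iterate are at most a multiple of the step-length control parameter $\Delta_k$. They called the resulting convergence *desultory*, because they could not predict the number of successful iterations between two unsuccessful ones. Their experiments showed no trend in these numbers. The experiments also showed the error following $\Delta_k$ more closely than an upper bound alone can explain.

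Two questions therefore remain. At what rate does a run of pattern search actually converge? And does $\Delta_k$ measure the error, or only bound it? We address both for almost every starting point whose run converges to $x_*$, assuming that the Hessian is Hölder continuous there.

We first consider rules that start afresh at each new smallest step length. Theorem 4.3 shows that $\lim_k\|x_k-x_*\|^{1/k}$ exists and takes one of finitely many values, which depend only on the Hessian and the rule. It also gives a central limit theorem for the fluctuations. With fixed polling orders, this covers the three kinds of search tested in [7], including the method of Hooke and Jeeves [15].

We then consider searches with a fixed finite pattern in narrow valleys that satisfy a generic nonresonance condition. Theorem 5.5 shows that the rate is $1-\Theta(1/\kappa)$. It also shows that, for all small tolerances, the usual stopping rule returns a point with error of exact order $\kappa\Delta_k$ and gradient of exact order $\Delta_k$. Neither adaptive polling nor doubling of the step changes these orders.

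Finally, for compass search without step increases, under additional conditions on the valley, Theorem 5.6 identifies the constants as the valley narrows. Among all points that could pass the stopping test, the search returns nearly the worst.

The reason such precise statements are possible is the lattice. Measured in units of the mesh, the position of $x_*$ relative to the lattice is doubled modulo $\mathbb{Z}^n$ at every refinement. A deterministic search is thus driven by the binary digits of $(x_0-x_*)/\Delta_0$, and for almost every $x_0$ these behave like independent coin tosses.

**Notation.** Norms are Euclidean unless marked otherwise. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. The words *null* and *almost every* refer to Lebesgue measure. We write $1_A$ for the indicator of $A$ and $\Rightarrow$ for convergence in distribution. The normal law $\mathcal N(0,0)$ is the point mass at zero.

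## 2. Pattern search.

After a linear change of variables we may take the basis matrix of [7, 22] to be the identity. Fix $\Delta_0>0$ and a finite set $\Gamma\subset\mathbb{Z}^n\setminus\{0\}$ that positively spans $\mathbb{R}^n$. Iteration $k$ examines finitely many points $x_k+\Delta_k a$ with $a\in\mathbb{Z}^n$, and ends in one of two ways.

1. It is *successful*. Then $x_{k+1}$ is an examined point found to satisfy $f(x_{k+1})<f(x_k)$, and $\Delta_{k+1}\in\{\Delta_k,2\Delta_k\}$.
2. It is *unsuccessful*. This is allowed only after finding that $f(x_k+\Delta_kd)\ge f(x_k)$ for all $d\in\Gamma$. Then $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.

*Compass search* examines only the directions $\Gamma=\{\pm e_1,\dots,\pm e_n\}$. Unlike [7], we do not assume in general that $\Delta_k$ is eventually nonincreasing.

### 2.1. Prior results.

The following combines Propositions 4.1 and 4.2 of [7], neither of which requires $\Delta_k$ to be monotone.

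**PROPOSITION 2.1.** *Let $f$ be twice continuously differentiable near $x_*$, with $\nabla f(x_*)=0$ and $\nabla^2f(x_*)$ positive definite. There exist $\eta_{2.1},c_{2.1}>0$ with the following property. If iteration $k$ is unsuccessful, $\Delta_k<\eta_{2.1}$, $\ell\ge k$, and both $x_k$ and $x_\ell$ are within $\eta_{2.1}$ of $x_*$, then*

$$\|x_\ell-x_*\|\le c_{2.1}\Delta_k .$$

We also use the standard property of positive spanning sets [7, Proposition 2.1]: there is $c_\Gamma>0$ such that

$$\max_{d\in\Gamma}\,(-g^Td)\ge c_\Gamma\|g\|\quad\text{for all }g\in\mathbb{R}^n. \tag{2.1}$$

### 2.2. Some formal definitions.

For $j\ge0$ let $\delta_j=2^{-j}\Delta_0$, and let $k_j$ be the first unsuccessful iteration with $\Delta_k=\delta_j$. Thus $x_{k_j}$ is the point returned if we stop at the first unsuccessful iterate with $\Delta_k\le\delta_j$.

*Phase $j$* consists of iterations $k_j+1,\dots,k_{j+1}$. The iterations up to $k_0$ form an initial phase. Let $N_j$ be the number of successful iterations in phase $j$. The failures in phase $j$ outnumber its doublings by one, so

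$$N_j+1\le k_{j+1}-k_j\le 2N_j+1. \tag{2.2}$$

If $\Delta_k$ is never increased, the $N_j$ are the counts studied in [7, Section 5.3].

Our first condition says that the search sees only comparisons.

**HYPOTHESIS 0.** *Each iteration follows a finite decision tree. Its tests have the form "$f(y)<f(y')$?", where $y$ and $y'$ are iterates or examined points of the current phase. The tree specifies the vectors $a$, the step taken, and the update of $\Delta_k$. It depends only on the outcomes of earlier tests.*

In particular, the outcomes before iteration $k$ determine $x_k-x_0$. We will impose one or the other of the next two conditions.

**HYPOTHESIS 1** (a rule that starts afresh). *In phase $j\ge0$, the trees depend only on the outcomes obtained in that phase, and not on $j$.*

**HYPOTHESIS 1′** (a fixed pattern). *The vectors $a$ examined all belong to a fixed finite set $D$ with $\Gamma\subset D\subset\mathbb{Z}^n\setminus\{0\}$.*

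Opportunistic or complete polling in a fixed order satisfies both, whether the step is doubled after every success or never. The method of Hooke and Jeeves with a fixed exploratory order satisfies Hypothesis 1. Hypothesis 1′ permits polling orders and doubling decisions that depend on the whole history.

**HYPOTHESIS 2.** *The function $f$ is continuous on $\mathbb{R}^n$ and twice continuously differentiable near $x_*$. Moreover $\nabla f(x_*)=0$, the matrix $H=\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-H\|=O(\|x-x_*\|^\alpha)$ for some $\alpha>0$.*

Let $W$ be the Borel set of starting points for which $x_k\to x_*$. If $f$ is also continuously differentiable and strongly convex on $\mathbb{R}^n$, the global theory [22] gives $W=\mathbb{R}^n$.

For $x_0\in W$ every $k_j$ is finite. Otherwise $\Delta_k$ would be bounded away from zero, and the iterates would lie in a bounded part of one lattice. There would then be finitely many successes, which forces $\Delta_k\to0$.

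## 3. Reduction to the quadratic model.

Define

$$q(z)=\tfrac12z^THz,\qquad S=\{z \mid q(z+d)\ge q(z)\text{ for all }d\in\Gamma\}.$$

The inequalities defining $S$ read $-d^THz\le\frac12d^THd$. By (2.1), $S$ is a compact convex polytope, and it has the origin in its interior. Put

$$u=\frac{x_0-x_*}{\Delta_0},\qquad z_j=\frac{x_{k_j}-x_*}{\delta_j}.$$

Every step before iteration $k_j$ lies in $\delta_j\mathbb{Z}^n$, so

$$z_j\in 2^ju+\mathbb{Z}^n. \tag{3.1}$$

In phase $j$ we describe a point $x$ by its *scaled coordinates* $(x-x_*)/\delta_{j+1}$. In these coordinates the phase starts at $2z_j$ with step length 1 and ends at $z_{j+1}$. Recall that the doubling map $u\mapsto2u$ on $\mathbb{R}^n/\mathbb{Z}^n$ preserves Lebesgue measure and is ergodic.

**PROPOSITION 3.1.** *Assume Hypotheses 0 and 2, and either Hypothesis 1 or 1′. For almost every $x_0\in W$, the following hold for all sufficiently large $j$.*

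*(i) $z_j\in S$.*

*(ii) Distinct points examined in phase $j$ have distinct values of $q$ in scaled coordinates, and $f$ orders these points as $q$ does.*

*(iii) $j^{-2}\delta_{j+1}\le\|x_k-x_*\|\le c_{2.1}\delta_j$ for $k_j\le k\le k_{j+1}$.*

*Proof.* The upper bound in (iii) is Proposition 2.1. For large $j$, the scaled iterates of phase $j$ therefore lie in a ball of radius $2c_{2.1}$ and in one coset of $\mathbb{Z}^n$. Each success reaches a new point, so $N_j$ is bounded by a constant independent of $j$ and $x_0$. The same is then true of the number of iterations in the phase and of its scaled step lengths. Under either Hypothesis 1 or 1′, all the examined points thus lie in a fixed ball.

These points have the form $w+a$, where $w\in[0,1)^n$ is the fractional part of $2^{j+1}u$ and $a$ ranges over a fixed finite subset of $\mathbb{Z}^n$. On the fixed ball, Hypothesis 2 gives

$$\big|\delta_{j+1}^{-2}\big(f(x_*+\delta_{j+1}y)-f(x_*)\big)-q(y)\big|\le C2^{-\alpha j}.$$

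For $a\ne a'$, the difference $q(w+a)-q(w+a')$ is an affine function of $w$ with nonzero gradient $H(a-a')$. Hence the set of $w$ for which one of these differences is at most $2C2^{-\alpha j}$ in absolute value has measure $O(2^{-\alpha j})$. The Borel–Cantelli lemma, applied to $u$ in each unit cube, proves (ii). Applying (ii) to the last iteration of phase $j-1$ proves (i).

Finally, the event $\operatorname{dist}(2^{j+1}u,\mathbb{Z}^n)<j^{-2}$ has measure $O(j^{-2n})$ in each unit cube. The Borel–Cantelli lemma now gives the lower bound in (iii). $\square$

Thus, after finitely many iterations, almost every run on $f$ coincides exactly with a run on its quadratic model. This supports the use of quadratics in the experiments of [7].

## 4. The exact rate of convergence.

In this section we assume Hypotheses 0, 1, and 2. For $z\in S$, run one phase on $q$, starting from $2z$ with step length 1. Let $T(z)\in S$ be its final point, $N(z)$ its number of successes, and $I(z)$ its number of iterations. By Proposition 3.1, for almost every $x_0\in W$ and all large $j$,

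$$z_{j+1}=T(z_j),\qquad N_j=N(z_j),\qquad k_{j+1}-k_j=I(z_j). \tag{4.1}$$

Counting lattice points in a level set of $q$ shows that $I$ is bounded on $S$. The whole phase is therefore a finite decision tree, and its nontrivial tests are affine inequalities in $z$. Up to a null set, $S$ is a disjoint union of finitely many open convex polytopes on each of which $N$, $I$, and the integer vector $T(z)-2z$ are constant.

A *$j$-cell* is a nonempty set $P_0\cap T^{-1}P_1\cap\dots\cap T^{-(j-1)}P_{j-1}$, where the $P_i$ are among these polytopes. On a $j$-cell $P$ we have $T^jz=2^jz+a_P$. Because the linear part of $T$ is a multiple of the identity, every $j$-cell is a convex polytope whose unit facet normals belong to one finite set, independent of $j$.

Let $\operatorname{Var}h$ denote the total variation on $\mathbb{R}^n$ of an integrable function $h$. For smooth $h$ it equals $\int\|\nabla h\|$.

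**PROPOSITION 4.1.** *There is a constant $c_{4.1}$, independent of $j$, and there are constants $C_j$, such that*

$$\sum_{j\text{-cells }P}\operatorname{Var}(1_Ph)\le c_{4.1}\operatorname{Var}h+C_j\|h\|_{L^1}.$$

*Proof.* Consider those subsets of the finite set of normals for which some vector has inner product at least 1 with every member. Fix one such vector for each of these subsets, and let $C_0$ be the largest of their norms.

The outward normals of the facets through a boundary point of a cell $P$ form such a subset, since $P$ is convex and has interior. Near that point, $P$ has no other facets. A partition of unity therefore gives a smooth vector field $X$, with $\|X\|\le C_0$, whose outward normal component is at least 1 on every facet of $P$. For smooth $h$, the divergence theorem yields

$$\int_{\partial P}|h|\le\int_P\operatorname{div}(|h|X)\le C_0\int_P\|\nabla h\|+\sup_P|\operatorname{div}X|\int_P|h|.$$

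Since $\operatorname{Var}(1_Ph)=\int_P\|\nabla h\|+\int_{\partial P}|h|$, summing over the cells proves the claim with $c_{4.1}=1+C_0$. The general case follows by mollification and the lower semicontinuity of $\operatorname{Var}$. $\square$

Let $\mathcal L$ be the operator that sends the density of $z$ to the density of $T(z)$. It is a contraction of $L^1(S)$, and

$$\mathcal L^jh(y)=2^{-nj}\sum_{j\text{-cells }P}(1_Ph)\big(2^{-j}(y-a_P)\big).$$

By scaling and Proposition 4.1,

$$\operatorname{Var}\mathcal L^jh\le2^{-j}\big(c_{4.1}\operatorname{Var}h+C_j\|h\|_{L^1}\big). \tag{4.2}$$

Let $BV$ be the space of complex functions of bounded variation that vanish off $S$, with norm $\|h\|_{BV}=\|h\|_{L^1}+\operatorname{Var}h$. Its unit ball is compact in $L^1$.

We use the theorem of Ionescu Tulcea and Marinescu [16] (see also [14]) in the following form. Suppose an $L^1$ contraction $\mathcal L$ is bounded on $BV$ and satisfies $\|\mathcal L^jh\|_{BV}\le\rho\|h\|_{BV}+C\|h\|_{L^1}$ for some $j$ and some $\rho<1$. Then, on $BV$,

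$$\mathcal L=\sum_{\lambda\in\Lambda}\lambda\Pi_\lambda+Q. \tag{4.3}$$

Here $\Lambda$ is a finite subset of the unit circle, the $\Pi_\lambda$ are finite-rank projections whose products with each other and with $Q$ vanish, and $Q$ has spectral radius less than 1. By (4.2), the theorem applies to our operator.

**PROPOSITION 4.2.** *There are ergodic $T$-invariant probability densities $h_1,\dots,h_r\in BV$, with $1\le r\le\operatorname{vol}S$, such that the sets $A_i=\{h_i>0\}$ are disjoint and almost every $T$-orbit eventually remains in one of them.*

*Proof.* By (4.3), the Cesàro means of $\mathcal L^jg$ converge to $\Pi_1g$ for $g\in BV$. Since $BV$ is dense in $L^1(S)$ and $\Pi_1$ has finite rank, every invariant density lies in the range of $\Pi_1$, and hence in $BV$.

Let $h=\Pi_11_S$ and $A=\{h>0\}$. Then $h$ is invariant and $\int h=\operatorname{vol}S$. If $Z$ is the set of points whose orbits never enter $A$, then $\operatorname{vol}Z\le\int_{S\setminus A}\mathcal L^j1_S$ for every $j$. Taking Cesàro means shows that $Z$ is null.

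Now let $g$ be any invariant probability density. Since $T(z)\equiv2z$ modulo $\mathbb{Z}^n$, the function $\sum_{a\in\mathbb{Z}^n}g(z+a)$ is an invariant density of the doubling map, so it equals 1 almost everywhere. Thus $g\le1$, and $\{g>0\}$ has volume at least 1.

Apply this to the normalized restrictions of $h$ to invariant subsets of $A$. Every such subset of positive measure has volume at least 1. Hence $A$ splits, up to a null set, into at most $\operatorname{vol}S$ ergodic components, each of them forward invariant. $\square$

We can now describe the whole sequence of iterates.

**THEOREM 4.3.** *Assume Hypotheses 0, 1, and 2. Let $h_1,\dots,h_r$ be as in Proposition 4.2, and let $\nu_i=\int Ih_i$. There are numbers $\sigma_i\ge0$ and a partition of $W$, up to a null set, into sets $W_1,\dots,W_r$ for which the following hold.*

*(a) If $x_0\in W_i$, the scaled errors $z_j$ are equidistributed with density $h_i$, and the indices with $N_j=m$ have limiting frequency $\int_{\{N=m\}}h_i$. Moreover,*

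$$\lim_{j\to\infty}\frac{k_j}{j}=\nu_i,\qquad\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=2^{-1/\nu_i}.$$

*(b) If $x_0$ is drawn from any probability density concentrated on $W_i$, then*

$$\frac{k_j-\nu_ij}{\sqrt j}\Rightarrow\mathcal N(0,\sigma_i^2),\qquad\frac{\log_2\|x_k-x_*\|+k/\nu_i}{\sqrt k}\Rightarrow\mathcal N\big(0,\sigma_i^2/\nu_i^3\big).$$

*The quantities $r$, $h_i$, $\nu_i$, and $\sigma_i$ depend only on $H$ and the search rule.*

*Proof.* Given any null set, for almost every $u$ none of the countably many points $2^ju+a$ belongs to it. By (3.1), any property of almost every $T$-orbit therefore holds for the orbit in (4.1), for almost every $x_0\in W$. Let $W_i$ consist of the starting points whose orbits eventually remain in $A_i$. After removing a null set, Birkhoff's ergodic theorem gives the equidistribution, the frequencies, and $k_j/j\to\nu_i$.

Put $j(k)=\max\{j\mid k_j\le k\}$. Proposition 3.1(iii) gives

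$$\log_2\|x_k-x_*\|=-j(k)+O(\log k), \tag{4.4}$$

which completes the proof of (a).

For (b) we use Gordin's method [13]. Let $\pi$ be the measure with density $h_i$, and let $\varphi=I-\nu_i$. On $A_i$ define $\mathcal P\psi=\mathcal L(\psi h_i)/h_i$. Then $(\mathcal P\psi)\circ T$ is the conditional expectation of $\psi$ given $T$, and $\mathcal P$ is a contraction of $L^\infty(\pi)$.

By Proposition 4.1, $\varphi h_i\in BV$. For $\lambda\in\Lambda$ put $\varphi_\lambda=\Pi_\lambda(\varphi h_i)/h_i$. This function is the Cesàro limit of $\lambda^{-j}\mathcal P^j\varphi$, so it is bounded, and it satisfies $\mathcal P\varphi_\lambda=\lambda\varphi_\lambda$. Ergodicity gives $\varphi_1=\int\varphi\,d\pi=0$.

Let $\varphi'=\varphi-\sum_\lambda\varphi_\lambda$. The functions $\mathcal P^j\varphi'$ are uniformly bounded, and by (4.3) they decay exponentially in $L^1(\pi)$. They therefore decay exponentially in $L^2(\pi)$. Hence

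$$\psi=\sum_{\lambda\ne1}\frac{\varphi_\lambda}{1-\lambda}+\sum_{j\ge0}\mathcal P^j\varphi'$$

belongs to $L^2(\pi)$ and satisfies $\psi-\mathcal P\psi=\varphi$. We may replace $\psi$ by its real part. With $\chi=\psi-(\mathcal P\psi)\circ T$ we have

$$\varphi=\chi+(\mathcal P\psi)\circ T-\mathcal P\psi,\qquad\mathcal P\chi=0.$$

The functions $\chi\circ T^j$ are stationary, ergodic, square integrable reverse martingale differences. The martingale central limit theorem [3, 13] says that their normalized sums tend to $\mathcal N(0,\sigma_i^2)$, where $\sigma_i^2=\int\chi^2d\pi$. The remaining terms telescope, so under $\pi$ the same limit holds for

$$Y_j=j^{-1/2}\sum_{\ell<j}\varphi\circ T^\ell .$$

This limit persists under any probability law $g\,d\pi$, as observed in general by Eagleson [9]. Indeed, $Y_j\circ T-Y_j\to0$ uniformly, so for bounded Lipschitz $F$,

$$\int(g-\mathcal Pg)\,F(Y_j)\,d\pi=\int g\,\big(F(Y_j)-F(Y_j\circ T)\big)\,d\pi\to0 .$$

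We may thus replace $g$ by any Cesàro mean of the functions $\mathcal P^\ell g$, and these means tend to 1 in $L^1(\pi)$.

Now partition $W_i$ into countably many sets according to two data: the first index $J$ from which (4.1) holds with $z_j\in A_i$, and the integer vector $z_J-2^Ju$. Conditional on any of these sets of positive probability, $z_J$ has a law of the form $g\,d\pi$. This proves the first limit in (b).

Finally, $j(k)\ge j$ if and only if $k_j\le k$. The first limit therefore gives $(j(k)-k/\nu_i)/\sqrt k\Rightarrow\mathcal N(0,\sigma_i^2/\nu_i^3)$, and (4.4) gives the second. $\square$

Theorem 4.3 accounts for the absence of a trend in [7, Section 5.3]: the counts $N_j$ are eventually a sample path of a stationary process. It also shows that the list of possible rates is unaffected by $\Delta_0$ and by the higher-order terms of $f$.

The rates known for direct search with sufficient decrease [6, 17, 24], surveyed in [8], are worst-case upper bounds. The idea of obtaining exact rates by rescaling an algorithm into a dynamical system is due to others. Pronzato, Wynn, and Zhigljavsky [20] develop it for line searches and gradient methods, and Auger and Hansen [2] use a Markov chain version for randomized search. The ergodic theory above is also classical. Inequality (4.2) is of Lasota–Yorke type [12, 18], and Tsujii [23] proved that expanding piecewise linear maps in general have absolutely continuous invariant measures. Our contribution in this section is the exact reduction of pattern search on a nonquadratic function to such a map, and the resulting description of its iterates.

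## 5. Narrow valleys.

Theorem 4.3 does not say how large the rates are. We now determine their order when $H$ is ill conditioned. From here on Hypothesis 1′ replaces Hypothesis 1, so the rule may use its entire history.

**HYPOTHESIS 3.** *$H=H_0+\mu H_1$, where $\mu>0$, $H_1$ is symmetric positive definite, and $H_0$ is symmetric positive semidefinite and singular. Moreover $H_0$ is nonresonant:*

$$d^TH_0a\ne0\quad\text{for all }d\in D,\ a\in\mathbb{Z}^n\setminus\{0\}. \tag{5.1}$$

The kernel of $H_0$ is the floor of the valley. Condition (5.1) holds for $H_0=G^TG$ with almost every matrix $G$ having between 1 and $n-1$ rows, since each $d^TG^TGa$ is a nonzero polynomial in $G$. As $\mu\to0$, the condition number $\kappa$ of $H$ has exact order $1/\mu$.

In this section $c$ and $C$ denote positive constants that depend only on $H_0$, $H_1$, $\Gamma$, and $D$, and may change from line to line. The threshold meant by "small $\mu$" depends on the same data.

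### 5.1. The order of the rate.

Write $q=q_0+\mu q_1$, where $q_i(z)=\frac12z^TH_iz$. By (2.1), for small $\mu$ and all $z\in S$,

$$\|Hz\|\le C,\qquad\|z\|\le C/\mu,\qquad q(z)\le C/\mu,\qquad q_0(z)\le C. \tag{5.2}$$

The last bound holds because $H_0z=Hz-\mu H_1z$ is bounded.

A *descent walk* is a sequence $y_0,\dots,y_m$ with

$$y_t-y_{t-1}=s_td_t,\quad d_t\in D,\quad s_t\in\{1,2,4,\dots\},\quad s_{t+1}\le2s_t,\quad q(y_t)<q(y_{t-1}).$$

By Proposition 3.1, for almost every $x_0\in W$ and all large $j$, the successes of phase $j$ form a descent walk from $2z_j$ to $z_{j+1}$. Its first step, if any, has $s_1=1$.

A single step may decrease $q$ by arbitrarily little. Nonresonance prevents this from happening many times in a row.

**PROPOSITION 5.1.** *Under Hypothesis 3 there are $c_{5.1},C_{5.1}>0$ such that, for small $\mu$, every descent walk with $m\ge1$ satisfies*

$$q(y_0)-q(y_m)\ge c_{5.1}\sum_{t=1}^ms_t^2-C_{5.1}s_1^2 .$$

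*Proof.* Let $p=|D|$. Call $t>p$ *regular* if $s_{t'}\le2p\,s_t$ for $t-p\le t'<t$. For regular $t$, the ratios $s_{t'}/s_t$ in the window $t-p\le t'\le t$ are powers of two in $[2^{-p},2p]$.

Two of the $p+1$ steps in this window have the same direction $d$. Denote their lengths by $s',s''$ and their midpoints by $w',w''$, with the earlier step first. They decrease $q$ by the positive amounts

$$g'=-s'd^THw',\qquad g''=-s''d^THw''.$$

Suppose first that $w'\ne w''$. Then $(w''-w')/s_t$ belongs to a fixed finite set of nonzero rational vectors. By (5.1), for small $\mu$,

$$g'/s'+g''/s''\ge|d^TH(w''-w')|\ge cs_t,$$

so $g'+g''\ge cs_t^2$.

Suppose instead that $w'=w''=w$. The averages of $q$ over the endpoints of the two steps are $q(w)+\frac18s'^2d^THd$ and $q(w)+\frac18s''^2d^THd$. The first average is strictly larger, so $s'\ge2s''$. Since $d^TH_0d>0$ by (5.1), the averages differ by at least $cs_t^2$.

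In both cases $q$ falls by at least $cs_t^2$ across the window. Each step belongs to at most $p+1$ windows, so the regular indices contribute at most $C(q(y_0)-q(y_m))$ to $\sum s_t^2$. The indices $t\le p$ contribute at most $4^ps_1^2$. Every other index satisfies $s_t^2\le(2p)^{-2}\sum_{t-p\le t'<t}s_{t'}^2$, so together these contribute at most $\frac14\sum s_t^2$. The claim follows. $\square$

We must also rule out a walk that climbs the walls of the valley while descending along its floor. The next result adapts the perceptron boundedness theorem [4], and its proof by induction on dimension, to an infinite set of increments.

**PROPOSITION 5.2.** *Given $\beta,\gamma>0$, there is $B=B(H_0,\beta,\gamma)$ with the following property. If a finite sequence $w_0,w_1,\dots$ has increments in $\mathbb{Z}^n$ and satisfies*

$$q_0(w_t)-q_0(w_{t-1})\le\beta-\gamma\|w_t-w_{t-1}\|\quad\text{for all }t\ge1, \tag{5.3}$$

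*then $\sqrt{q_0(w_t)}\le\sqrt{q_0(w_0)}+B$ for all $t$.*

*Proof.* Write $q_0(w)=\|Gw\|^2$ and $\xi_t=Gw_t$. Call a sequence satisfying (5.3) *rising* if $\|\xi_t\|\ge\|\xi_0\|$ for all $t$. Let $V$ be the span of its increments $\xi_t-\xi_{t-1}$, and let $P_V$ be the orthogonal projection onto $V$.

We claim that for each $\ell$ there are a finite family of subspaces and a constant $B_\ell$ with this property: for every rising sequence with $\dim V\le\ell$, the space $V$ belongs to the family and $\|P_V\xi_t\|\le B_\ell$ for all $t$. This is trivial for $\ell=0$.

Suppose the claim holds for $\ell-1$, and let $\dim V=\ell$. Let $\tau$ be the first index at which the increments span $V$, and let $V'$ be the span of the earlier ones. The induction hypothesis gives

$$\|P_{V'}\xi_0\|\le B_{\ell-1},\qquad\|\xi_{\tau-1}-\xi_0\|\le2B_{\ell-1},\qquad\|\xi_{\tau-1}\|^2-\|\xi_0\|^2\le B_{\ell-1}^2 .$$

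Put $a=w_\tau-w_{\tau-1}$. Since the sequence is rising,

$$-B_{\ell-1}^2\le\|\xi_\tau\|^2-\|\xi_{\tau-1}\|^2=2\xi_{\tau-1}^TGa+\|Ga\|^2\le\beta-\gamma\|a\|.$$

Thus $a$ belongs to a fixed finite set, and $V=V'+\mathbb{R}Ga$ belongs to a fixed finite family. The same inequalities bound $|\xi_{\tau-1}^TGa|$, and hence $|\xi_0^TGa|$. Therefore $\|P_V\xi_0\|\le B'$, where $B'$ is the same for all rising sequences with $\dim V=\ell$.

Now suppose $\|P_V\xi_t\|>B'$. Let $t'<t$ be the last index with $\|P_V\xi_{t'}\|\le B'$, and let $t''$ minimize $\|\xi_{t''}\|$ over $t'<t''\le t$. The component orthogonal to $V$ is constant along the sequence, so

$$B'^2<\|P_V\xi_{t''}\|^2\le\|P_V\xi_{t'+1}\|^2\le B'^2+\beta .$$

The sequence from $t''$ to $t$ is rising. By the left inequality, its increments span a proper subspace of $V$, so $\|\xi_t-\xi_{t''}\|\le2B_{\ell-1}$. The claim follows with $B_\ell=\sqrt{B'^2+\beta}+2B_{\ell-1}$.

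For an arbitrary sequence and any $t$, let $t''$ minimize $\|\xi_{t''}\|$ over $0\le t''\le t$. The part from $t''$ to $t$ is rising, so $\|\xi_t\|\le\|\xi_0\|+2B_n$. $\square$

It follows that a long phase can only end far from the minimizer.

**PROPOSITION 5.3.** *Under Hypothesis 3 there are $c_{5.3}>0$ and $K\ge1$ for which the following hold for small $\mu$. Let $z\in S$, and let $y_0=2z,\dots,y_m=z'$ be a descent walk with $s_1=1$ or $m=0$. Then*

*(i) $m\le K/\mu$, and for all $t$ we have $s_t\le K$ and $\|y_t-y_{t-1}\|\le K$;*

*(ii) either $m\le K$ or $\|z'\|\ge c_{5.3}/\mu$.*

*In particular,*

$$\|z'\|\ge\min\{\,2\|z\|-K^2,\ c_{5.3}/\mu\,\}. \tag{5.4}$$

*Proof.* By (5.2), $q(y_0)\le C/\mu$, so Proposition 5.1 gives $m\le C/\mu$. Since $\mu q_1(y_t)\le q(y_0)$, we also have $\mu\|y_t\|\le C$. Hence step $t$ changes $\mu q_1$ by at most $C_1s_t$ in absolute value, for a constant $C_1$.

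Fix a power of two $\bar s\ge\max\{2,\,2C_1/c_{5.1}\}$. Truncate the walk at any index, and cut it into pieces of two kinds: single steps with $s_t<\bar s$, and maximal runs of steps with $s_t\ge\bar s$.

Across a piece of the first kind, the displacement is bounded and $q_0$ increases by at most $C_1\bar s$. A piece of the second kind begins with a step of length exactly $\bar s$. By Proposition 5.1, the change in $q_0$ across it is at most

$$C_{5.1}\bar s^2-c_{5.1}\sum s_t^2+C_1\sum s_t\le C_{5.1}\bar s^2-\tfrac12c_{5.1}\sum s_t^2,$$

while its displacement has norm at most $C\sum s_t^2$.

The endpoints of the pieces therefore satisfy (5.3), with $\beta$ and $\gamma$ independent of $\mu$. Proposition 5.2 and (5.2) give $q_0(y_t)\le C_2$ for every $t$. Consequently $\|Hy_t\|\le C$. A step decreases $q$ only if $\frac12s_td_t^THd_t<-d_t^THy_{t-1}$, so $s_t\le C_3$. This proves (i).

Choose an integer $\ell$ with $c_{5.1}\ell-C_{5.1}C_3^2\ge C_2+2$, and suppose that $m\ge\ell$. By Proposition 5.1, the last $\ell$ steps decrease $q$ by at least $C_2+2$. They decrease $q_0$ by at most $C_2$, and their total displacement is bounded. Hence

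$$2\le\mu\big(q_1(y_{m-\ell})-q_1(z')\big)\le C\mu(\|z'\|+1).$$

For small $\mu$ this proves (ii). Inequality (5.4) follows from (i) and (ii). $\square$

By (5.4), once the scaled error exceeds $K^2$ it grows to order $1/\mu$ and stays there. The scaled error could remain below $K^2$ only if the search learned, in each phase, one binary digit of the position of $x_*$ along the floor. We show next that its comparisons rarely carry that information.

**PROPOSITION 5.4.** *Assume Hypotheses 0, 1′, 2, and 3. For small $\mu$ and almost every $x_0\in W$, we have $\|z_j\|>K^2$ for infinitely many $j$.*

*Proof.* Take $\mu$ so small that $c_{5.3}/\mu>K^2$. Suppose Proposition 3.1(i)–(ii) holds at $j$ and $\|z_{j+1}\|\le K^2$. By Proposition 5.3, phase $j$ has at most $K$ successes, all of bounded length. It therefore examines only points $2z_j+a$ with $a\in\mathcal A$, where $\mathcal A\subset\mathbb{Z}^n$ is finite and independent of $\mu$.

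Call the weak ordering of $\mathcal A$ by the values $q(2z_j+a)$ the *ordering at $j$*. Together with the earlier outcomes, it determines all the outcomes in phase $j$. Let $M_0$ be the number of weak orderings of $\mathcal A$. Fix $\eta>0$, independent of $\mu$, so small that

$$\sum_{i\le\eta j}\binom ji M_0^{\,i}\le2^{j/2}\quad\text{for all large }j. \tag{5.5}$$

Let $v$ be a unit vector with $H_0v=0$. For distinct $a,a'\in\mathcal A$, consider the affine function

$$z\mapsto q(2z+a)-q(2z+a').$$

Replacing $z$ by $z+tv$, with $|t|\le2K^2$, changes its value by $2t\mu(a-a')^TH_1v$. This is at most $C_4\mu$ in absolute value, for a constant $C_4$. On the other hand, by (5.1) its gradient $2H(a-a')$ has norm at least $c$ for small $\mu$.

Call $j$ *close* if one of these functions is at most $C_4\mu$ in absolute value at some $z\in2^ju+\mathbb{Z}^n$ with $\|z\|\le K^2$. This means that $2^ju$ lies in a fixed subset of the torus of measure at most $C\mu$. By the ergodic theorem, for small $\mu$ and almost every $u$, the close indices have density less than $\eta$.

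Up to a null set, the starting points that violate the proposition are thus covered by countably many Borel sets $Z$ of the following kind. An index $J$ is fixed, as is the finite sequence of outcomes through iteration $k_J$. For every $j\ge J$, Proposition 3.1(i)–(ii) holds, $\|z_j\|\le K^2$, and at most $\eta j$ of the indices below $j$ are close.

Take $x_0,x_0'\in Z$ on a line parallel to $v$, and suppose their outcomes agree through $k_j$, where $j\ge J$. The two runs have taken the same steps, so

$$z_j-z_j'=(x_0-x_0')/\delta_j .$$

This is a multiple of $v$ of norm at most $2K^2$. If $j$ is not close for $x_0$, the two orderings at $j$ coincide, and so the outcomes agree through $k_{j+1}$.

By induction, for points of $Z$ on this line, the outcomes through $k_j$ are determined by the close indices in $[J,j)$ and the orderings at those indices. By (5.5), there are at most $2^{j/2}$ possibilities. Each confines $x_0$ to a set of diameter at most $2K^2\Delta_02^{-j}$. Letting $j\to\infty$, we see that $Z$ meets the line in a set of length zero. By Fubini's theorem, $Z$ is null. $\square$

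**THEOREM 5.5.** *Fix $\Gamma$, $D$, and matrices $H_0$, $H_1$ as in Hypothesis 3. There are $\mu_0,c,C>0$ and an integer $M$, depending only on these data, with the following property. Suppose $\mu\le\mu_0$ and Hypotheses 0, 1′, 2, and 3 hold. Then for almost every $x_0\in W$ and all sufficiently large $j$,*

$$\frac c\mu\,\Delta_{k_j}\le\|x_{k_j}-x_*\|\le\frac C\mu\,\Delta_{k_j},\qquad c\,\Delta_{k_j}\le\|\nabla f(x_{k_j})\|\le C\,\Delta_{k_j}, \tag{5.6}$$

$$\frac c\mu\le N_j+\dots+N_{j+M-1}\le\frac C\mu . \tag{5.7}$$

*Consequently,*

$$1-C\mu\le\liminf_{k\to\infty}\|x_k-x_*\|^{1/k}\le\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le1-c\mu .$$

*Proof.* For almost every $x_0\in W$, inequality (5.4) applies to every late phase, and Proposition 5.4 supplies a late index with $\|z_j\|>K^2$. From that index on, $\|z_j\|-K^2$ at least doubles in each phase until $\|z_j\|\ge c_{5.3}/\mu$. Since $c_{5.3}/\mu>K^2$, inequality (5.4) then preserves this bound.

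Together with (5.2), this proves the first part of (5.6). The second part follows from (5.2), the inequality $\|Hz_j\|\ge c\mu\|z_j\|$, and the fact that $\nabla f(x_{k_j})/\delta_j-Hz_j\to0$.

The upper bound in (5.7) is Proposition 5.3(i). That proposition also gives $\|z_{j+1}\|\ge2\|z_j\|-KN_j$. So whenever $N_j\le c_{5.3}/(2K\mu)$, we have $\|z_{j+1}\|\ge\frac32\|z_j\|$. By (5.6), this cannot happen in $M$ consecutive late phases if $M$ is a large enough constant. This proves the lower bound.

By (2.2) and (5.7), $cj/\mu\le k_j\le Cj/\mu$ for large $j$. Proposition 3.1(iii) now gives the last assertion. $\square$

The upper bounds in (5.6) are those of [7]. The lower bounds show that in these valleys $\Delta_k$ is a two-sided measure of stationarity at the points where the search would stop. The authors of [7] also suggest allowing $\Delta_k$ to increase, so as to recover from a poor choice of $\Delta_0$. Theorem 5.5 does not bear on that initial benefit. It does show that, in these valleys, doubling can improve the asymptotic cost by at most a constant factor.

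The obstruction involves the fixed pattern and not just the use of comparisons, since comparison methods that construct their own directions can be accelerated [21]. The method of Hooke and Jeeves also escapes the theorem, because its pattern steps do not come from a fixed finite set.

### 5.2. The sharp constants.

For compass search, let

$$b=\tfrac12(H_{11},\dots,H_{nn})^T,\qquad\bar z=H^{-1}b .$$

Then $S=\{z\mid-b\le Hz\le b\}$. If the off-diagonal entries of the positive definite matrix $H$ are negative, then $H^{-1}$ has nonnegative entries, so $-\bar z\le z\le\bar z$ on $S$. In that case $\pm\bar z$ have both the largest error and the largest gradient of all points that pass the stopping test for $q$.

**THEOREM 5.6.** *Consider compass search without step increases, under Hypotheses 0, 2, and 3. Suppose that the off-diagonal entries of $H_0$ are negative, and that its kernel is spanned by a vector $v>0$ whose entries are linearly independent over $\mathbb{Q}$. For every $\eta>0$ there is $\mu_\eta>0$, depending only on $\eta$, $H_0$, and $H_1$, such that the following hold for $\mu\le\mu_\eta$ and almost every $x_0\in W$.*

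*(a) There is a sign $\epsilon\in\{-1,1\}$ such that, for all large $j$,*

$$\Big\|\frac{x_{k_j}-x_*}{\Delta_{k_j}}-\epsilon\bar z\Big\|\le\eta\|\bar z\|,\qquad\Big\|\frac{\nabla f(x_{k_j})}{\Delta_{k_j}}-\epsilon b\Big\|\le\eta\|b\| .$$

*(b) For all large $j$, $\ \big|N_j-\|\bar z\|_1\big|\le\eta\|\bar z\|_1$.*

*(c) Every binary word of length $\ell$ occurs in the sequence $(N_j\bmod2)$ with limiting frequency $2^{-\ell}$.*

*Proof.* Take $\mu$ so small that the off-diagonal entries of $H$ are negative. The step $-e_i$ decreases $q$ at $y$ exactly when $(Hy)_i>b_i$, and the step $+e_i$ does so exactly when $(Hy)_i<-b_i$. Let $\mathcal C=\{w\mid Hw\le b\}$. The points of $\mathcal C$ act as barriers for descent walks with unit steps:

$$w\in\mathcal C,\quad y_0\ge w,\quad y_0-w\in\mathbb{Z}^n\quad\Longrightarrow\quad y_t\ge w\ \text{ for all }t. \tag{5.8}$$

Indeed, if $y\ge w$ and $y_i=w_i$, then $(Hy)_i\le(Hw)_i\le b_i$, so the step $-e_i$ cannot be taken.

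The same inequality shows that $\mathcal C$ is closed under componentwise maxima. Its intersection with a coset $u'+\mathbb{Z}^n$ is bounded above by $\bar z$. The intersection is nonempty, because it contains a minimizer of $q$ on the coset. It therefore has a greatest element, which we call $z^+(u')$.

Next we introduce a coordinate along the valley. The matrix $H^{-1}H_0=I-\mu H^{-1}H_1$ is bounded as $\mu\to0$, so $H^{-1}$ is uniformly bounded on $v^\perp$, the range of $H_0$. Put $\theta(z)=v^THz/v^Tb$. For $z\in S$ we have $|\theta(z)|\le1$, and $Hz-\theta(z)b$ is a bounded vector in $v^\perp$. The vector $b-(v^Tb/v^TH_1v)H_1v$ is also bounded and lies in $v^\perp$. Since $Hv=\mu H_1v$, we obtain

$$\|z-\theta(z)\bar z\|\le C\quad(z\in S),\qquad\Big\|\bar z-\frac{v^Tb}{\mu\,v^TH_1v}\,v\Big\|\le C. \tag{5.9}$$

In particular, every entry of $\bar z$ lies between $c/\mu$ and $C/\mu$.

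Fix $\tau\in(0,\frac18]$. From now on, how small $\mu$ must be may depend on $\tau$. By Kronecker's theorem, for each $\rho>0$ there is $t_\rho$ such that $\{tv\mid0\le t\le t_\rho\}+\mathbb{Z}^n$ comes within $\rho$ of every point. So for each $\vartheta\in[0,1-\tau]$, every coset of $\mathbb{Z}^n$ contains a point

$$w=\vartheta\bar z+tv+e,\qquad0\le t\le t_\rho,\quad\|e\|\le\rho .$$

Here $Hw=\vartheta b+\mu tH_1v+He$. Choosing first $\rho$ and then $\mu$ small, we obtain

$$w\in\mathcal C,\qquad\|w-\vartheta\bar z\|\le K_\tau, \tag{5.10}$$

with $K_\tau$ independent of $\mu$, $\vartheta$, and the coset.

Write $\theta_j=\theta(z_j)$. By Theorem 5.5 and (5.9), $|\theta_j|\ge c_0$ for all large $j$, where $c_0\in(0,\frac12]$ is independent of $\mu$. Suppose that $\theta_j\ge c_0$ at a late index, and set $\epsilon=1$. In the other case the same argument applies to $-z_j$ and $-u$, with $\epsilon=-1$.

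Apply (5.10) in the coset of $2z_j$, with $\vartheta=\min\{1-\tau,\frac32\theta_j\}$. By (5.9), $w\le2z_j$ for small $\mu$. Then (5.8) gives $z_{j+1}\ge w$, and so by (5.9),

$$\theta_{j+1}\ge\vartheta-C(1+K_\tau)\mu\ge\min\{1-2\tau,\tfrac54\theta_j\}.$$

Hence $\theta_j\ge1-2\tau$ for all large $j$. By (5.9), $\|z_j-\bar z\|\le2\tau\|\bar z\|+C$. Also $b-Hz_j\ge0$ and $v^T(b-Hz_j)\le2\tau v^Tb$. Since $v>0$, it follows that $\|b-Hz_j\|\le C\tau$. Taking $\tau$ and then $\mu$ small proves (a).

For small $\tau$ we have $Hz_j>0$, so the phase starts at a point with $Hy>-b$. A successful step $-e_i$ leaves $(Hy)_i>-b_i$ and increases the other entries of $Hy$. Thus no step $+e_i$ is ever successful, and

$$N_j=\mathbf 1^T(2z_j-z_{j+1})=(2\theta_j-\theta_{j+1})\|\bar z\|_1+O(1).$$

This proves (b).

Finally, $\theta_j\ge\frac34$ and (5.9) give $2z_j\ge\bar z\ge z^+(2^{j+1}u)$. By (5.8), $z_{j+1}\ge z^+(2^{j+1}u)$. Since $z_{j+1}\in\mathcal C$, equality holds. Hence for all large $j$,

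$$N_j=\Phi(2^ju),\qquad\Phi(u')=\mathbf 1^T\big(2z^+(u')-z^+(2u')\big).$$

Replacing $u'$ by $u'+\frac12e_1$ leaves $2u'$ unchanged on the torus and changes $\Phi$ by an odd integer. So for $u$ uniform on the torus, the parity of $\Phi(2^ju)$ is uniform conditional on $2^{j+1}u$. All later parities are functions of $2^{j+1}u$. The parities are therefore independent fair bits, and (c) follows from the strong law of large numbers. $\square$

Parts (b) and (c) together say how far the counts of [7] can be predicted in this setting. Their size is known in advance to a small relative error, while their parities have the statistics of coin tosses.

Part (a) says that the error behaves like a discretization error, with leading term $\epsilon\Delta_{k_j}\bar z$. It can therefore be reduced by extrapolation. For $\eta<1$ and large $j$, the error of $2x_{k_{j+1}}-x_{k_j}$ is at most $4\eta/(1-\eta)$ times that of $x_{k_{j+1}}$.

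The closest analogue of Theorems 5.5 and 5.6 known to us is Akaike's description of the limiting zigzag of steepest descent [1], extended by Forsythe [10]. We know of no earlier result of this kind for pattern search. Property (5.8) is a form of Middleton's no-passing rule [19], and the points $z^+(u')$ correspond to the recurrent states of an abelian sandpile [5, 11].

## 6. Two examples.

Both examples concern compass search without step increases.

### 6.1. A diagonal Hessian.

If $H$ is diagonal, then $S=[-\frac12,\frac12]^n$, and $T$ is the doubling map on this cube. Coordinate $i$ moves once in a phase if $|z_i|>\frac14$, and otherwise it does not move. Under the uniform density the $N_j$ are independent binomial variables with parameters $n$ and $\frac12$. Theorem 4.3 holds with

$$r=1,\qquad\nu_1=1+\frac n2,\qquad\sigma_1^2=\frac n4,$$

so the rate is $2^{-2/(n+2)}$ for every condition number. Theorem 5.5 therefore fails if (5.1) is simply omitted.

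### 6.2. A valley in the plane.

Let $v=(\cos\phi,\sin\phi)^T$, where $0<\phi<\pi/2$ and $\tan\phi$ is irrational. Let $H_0=I-vv^T$ and $H_1=I$. The hypotheses of Theorem 5.6 hold, and every nonresonant $H_0$ in the plane has this form after scaling and, if necessary, reflecting a coordinate. Here $\kappa=(1+\mu)/\mu$. By (5.9), for almost every $x_0\in W$ and all large $j$,

$$N_j=\big(1+o(1)\big)\,\frac\kappa4\,\sin2\phi\,(1+\sin2\phi),$$

$$\|x_{k_j}-x_*\|=\big(1+o(1)\big)\,\frac\kappa4\,\sin2\phi\,\sqrt{1+\sin2\phi}\;\Delta_{k_j}.$$

The terms $o(1)$ tend to zero as $\kappa\to\infty$ with $\phi$ fixed. These formulas hold for every polling order.

## 7. Conclusion.

For comparison-based rules that start afresh at each refinement, desultory convergence is, for almost every convergent run, linear convergence at an exact rate with a central limit theorem. In narrow nonresonant valleys, the factor $\kappa$ in the error bound of [7] is present in almost every run with a fixed pattern, and it also sets the cost of the search.

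These results are asymptotic. We have not bounded the time before the limiting regime begins, nor the dependence of the constants in Theorem 5.5 on $n$. We have not shown that $\sigma_i>0$ in general. The sharp constants without the sign condition of Theorem 5.6 also remain to be found.
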